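\documentclass{amsproc}
\usepackage{amssymb}

\DeclareMathOperator{\modu}{mod}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Part}{\mathcal{A}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Cuts and modularity beyond the Ramanujan bound]{Sparsifying cuts and modularity of every graph beyond the Ramanujan bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Modularity, the standard measure of community structure, is determined by the cuts and the degrees of a graph. We study how accurately these can be reproduced by a reweighted subgraph of large average degree $d$. Batson, Spielman, and Srivastava proved by spectral methods that all cuts of any graph can be preserved up to relative error $2\sqrt{2}/\sqrt{d}$. In general, spectral sparsifiers cannot improve on the Ramanujan bound $2/\sqrt{d}$ to leading order. We show that every weighted graph has a reweighted subgraph of average degree at most $d$ that preserves all cuts up to relative error $(2\sqrt{2/\pi}+o(1))/\sqrt{d}\approx 1.596/\sqrt{d}$, and all degrees up to relative error $o(1/\sqrt{d})$, as $d\to\infty$. This answers a question of Chen, Shi, and Trevisan, who obtained the same constant for the complete graph. The same error bound follows for the modularity scores of all partitions. The proof is existential and rests on a duality argument that turns additive estimates for a random subgraph into relative ones. We also show that the constant cannot be taken below $4/\pi\approx 1.273$.
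\end{abstract}

\maketitle

\section{Introduction}

A common way of finding communities in a network is to search for a vertex partition of high \emph{modularity}, a quality function proposed by Newman and Girvan \cite{NG}. The Louvain \cite{Louvain} and Leiden \cite{Leiden} algorithms work in this way. Networks are often observed or stored only in a sparse form, and sparseness alone can create apparent communities. The complete graph has modularity zero, while its random subgraph $G(n,p)$ has modularity of order $1/\sqrt{np}$ in a wide range of $p$, as shown by McDiarmid and Skerman \cite{MS}. Their upper bound was spectral. In 2025 Rybarczyk and Sulkowska \cite{RS} obtained a much better constant by estimating directly how the number of edges fluctuates over all vertex subsets.

We ask what happens when the complete graph is replaced by an arbitrary one. How much must the cuts and the modularity scores of a graph on $n$ vertices change if only $dn/2$ edges are kept, possibly with new weights? For cuts this is the sparsification problem of Bencz\'ur and Karger \cite{BK}. Batson, Spielman, and Srivastava \cite{BSS} achieved relative error $2\sqrt{2}/\sqrt{d}$, and the order $1/\sqrt{d}$ is optimal \cite{ACK}. They approximate the whole Laplacian, and in that stronger sense the constant cannot be below $2$ \cite{ST18}. Non-spectral constructions with linearly many edges, but with unspecified constants, follow from recent work of Reis and Rothvoss \cite{RR} and of Basu, Kothari, Meka, and Tudose \cite{BKMT}. For the complete graph, Chen, Shi, and Trevisan \cite{CST} reached the constant $2\sqrt{2/\pi}<1.6$. They asked whether a constant below $1.6$ is possible for all graphs, and pointed out that no approach was available even for going below $2\sqrt{2}$.

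In this paper we answer their question affirmatively for all sufficiently large $d$. The subgraph we find also has almost the original degrees, so it preserves all modularity scores with the same accuracy. Estimates over all subsets, like those in \cite{RS}, carry an additive error that is too large for small cuts. Our main observation is that such estimates are nevertheless sufficient, provided the weights are corrected after sampling. We do not give an efficient algorithm for this correction.

Section~\ref{Sec:results} contains the definitions, the earlier results, and our theorems. In Section~\ref{Sec:upper} we reduce the upper bound to graphs with a limited range of weights. Section~\ref{Sec:duality} gives the duality argument. The random subgraph is constructed in Section~\ref{Sec:sample} and its fluctuations are bounded in Section~\ref{Sec:fluct}. Section~\ref{Sec:lower} deals with the lower bound.

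\section{Notation and statement of results}\label{Sec:results}

A weighted graph $G=(V,E,w)$ is a finite simple graph with weights $w_e>0$. For $S\subseteq V$ let $\bar S=V\setminus S$ and let $\partial S$ be the set of edges with exactly one end in $S$. By $e_G(S)$, $e_G(S,\bar S)$, and $e(G)$ we denote the total weight of the edges inside $S$, in $\partial S$, and in $E$, respectively. Put $\deg_G(v)=\sum_{e\ni v}w_e$, $\vol_G(S)=\sum_{v\in S}\deg_G(v)$, and $\vol(G)=2e(G)$. The symbol $o_d(1)$ stands for a quantity that tends to $0$ as $d\to\infty$. In our results this convergence is uniform in the graph, its size, and its weights.

\begin{definition}[Modularity, \cite{NG}]
For a weighted graph $G$ with at least one edge and a partition $\Part$ of $V$, let
\[
\modu_\Part(G)=\sum_{S\in\Part}\left(\frac{e_G(S)}{e(G)}-\frac{\vol_G(S)^2}{\vol(G)^2}\right)
\qquad\text{and}\qquad
\modu(G)=\max_\Part\,\modu_\Part(G).
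\]
\end{definition}

Let $\cut_\Part(G)=\sum_{S\in\Part}e_G(S,\bar S)/\vol(G)$ be the fraction of the weight that lies between the parts. Then
\begin{equation}\label{Eq:deficit}
1-\modu_\Part(G)=\cut_\Part(G)+\sum_{S\in\Part}\frac{\vol_G(S)^2}{\vol(G)^2}.
\end{equation}

For a random subgraph of the complete graph the following is known.

\begin{theorem}[Theorems 7 and 9 of \cite{RS}]\label{Thm:RS}
For fixed $d\ge 16.17$, with probability tending to $1$ as $n\to\infty$,
\[
\frac{P_*+o_d(1)}{\sqrt d}\le\modu(G(n,d/n))\le\frac{3+2\sqrt2}{2\sqrt d},
\]
where $P_*\approx0.7632$ is the Parisi constant.
\end{theorem}

The lower bound is attained by a bisection and relies on the work of Dembo, Montanari, and Sen \cite{DMS}. We now pass to arbitrary graphs.

\begin{definition}\label{Def:approx}
For $y\in[0,\infty)^E$ let $G^y$ be the graph with weights $y_ew_e$, in which the edges with $y_e=0$ are deleted. We call $H=G^y$ a reweighted subgraph of $G$. It is an $\eps$-approximation of $G$ if
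\[
|e_H(S,\bar S)-e_G(S,\bar S)|\le\eps\,e_G(S,\bar S)\qquad\text{for all }S\subseteq V.
\]
It is an $(\eps,\delta)$-approximation if also $|\deg_H(v)-\deg_G(v)|\le\delta\deg_G(v)$ for all $v\in V$.
\end{definition}

Degrees are cuts, so every $\eps$-approximation is an $(\eps,\eps)$-approximation. After rescaling the weights, the main theorem of \cite{BSS} gives the following.

\begin{theorem}[Theorem 1.1 of \cite{BSS}]\label{Thm:BSS}
For $0<\eps<1$, every weighted graph on $n$ vertices has an $\eps$-approximation with at most $4n/\eps^2$ edges.
\end{theorem}

With $dn/2$ edges this means $\eps=2\sqrt2/\sqrt d$. The subgraph in Theorem~\ref{Thm:BSS} is a spectral sparsifier in the sense of \cite{SpT}: it preserves $\sum_{uv\in E}w_{uv}(x_u-x_v)^2$ for all $x\in\R^V$, not only for indicator vectors. Srivastava and Trevisan \cite{ST18} proved that for some graphs every spectral sparsifier with $dn/2$ edges has error at least $(2-o_d(1))/\sqrt d$. This value is called the Ramanujan bound. For the cuts of the complete graph one can do better.

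\begin{theorem}[Theorem 2 of \cite{CST}]
Let $n$ be even. With probability tending to $1$ as $n\to\infty$, the union of $d$ random perfect matchings, with all weights equal to $(n-1)/d$, is an $\eps$-approximation of $K_n$ with $\eps=(2\sqrt{2/\pi}+o_d(1))/\sqrt d$.
\end{theorem}

Our main theorem shows that this constant is available for every graph. It solves the problem on cut sparsifiers posed in Section 1.4 of \cite{CST}.

\begin{theorem}\label{Thm:Main}
For every $\eta>0$ there is $d_0$ such that for all $d\ge d_0$ and all $n$, every weighted graph on $n$ vertices has an $(\eps,\delta)$-approximation with at most $dn/2$ edges, where
\[
\eps=\frac{2\sqrt{2/\pi}+\eta}{\sqrt d}\qquad\text{and}\qquad\delta=\frac{\eta}{\sqrt d}.
\]
\end{theorem}

Thus $(4/\pi+o(1))n/\eps^2$ edges suffice for an $\eps$-approximation as $\eps\to0$. In the worst case, cuts therefore need strictly fewer edges than Laplacians, which may require $(2-o(1))n/\eps^2$.

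Theorem~\ref{Thm:Main} preserves the first term on the right of \eqref{Eq:deficit} up to relative error $\eps+O(\delta)$, and the second up to relative error $O(\delta)$. This gives the following.

\begin{corollary}\label{Cor:mod}
Let $d$ be large. Every weighted graph $G$ on $n$ vertices with at least one edge has a reweighted subgraph $H$ with at most $dn/2$ edges such that, for all partitions $\Part$ simultaneously,
\[
|\modu_\Part(H)-\modu_\Part(G)|\le\frac{2\sqrt{2/\pi}\,\cut_\Part(G)+o_d(1)\,(1-\modu_\Part(G))}{\sqrt d}.
\]
In particular,
\[
|\modu(H)-\modu(G)|\le\frac{2\sqrt{2/\pi}+o_d(1)}{\sqrt d}\,(1-\modu(G)).
\]
\end{corollary}

\begin{remark}
For a partition that cuts half of the weight, the error in Corollary~\ref{Cor:mod} is about $0.798/\sqrt d$, whatever the graph. Uniform sampling from $K_n$ already shifts the score of some bisection by about $0.763/\sqrt d$, as in Theorem~\ref{Thm:RS}. Since $H$ is reweighted, the corollary gives no new bound for $G(n,p)$ itself.
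\end{remark}

Finally, we show that the constant in Theorem~\ref{Thm:Main} cannot be lowered much. Graphs as in the next theorem exist by a result of Erd\H{o}s and Sachs \cite{ES}.

\begin{theorem}\label{Thm:Lower}
Let $G$ be a $D$-regular graph on $n$ vertices with equal weights, where $D\ge d^2$, and with girth greater than $2\lceil d^{1/4}\rceil+1$. If $G$ has an $\eps$-approximation with at most $dn/2$ edges, then $\eps\ge(4/\pi-o_d(1))/\sqrt d$.
\end{theorem}

Hence the best constant valid for all graphs lies between $1.273$ and $1.596$. We do not determine it. A natural candidate is $2P_*\approx1.526$, the value suggested in \cite{CST} for random regular graphs.

\section{Upper bound for arbitrary graphs -- proof of Theorem~\ref{Thm:Main}}\label{Sec:upper}

In Sections~\ref{Sec:upper}--\ref{Sec:fluct} we fix $\eta\le1/10$ with $1/\eta\in\mathbb N$, and $d$ is an integer that is large in terms of $\eta$. We put
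\begin{equation}\label{Eq:epsdelta}
c=\sqrt{2/\pi},\qquad\eps=\frac{2c+4\eta}{\sqrt d},\qquad\delta=\frac{\eta}{\sqrt d}.
\end{equation}
Constants in $O(\cdot)$ are absolute. The symbol $\tO(\cdot)$ hides a constant depending on $\eta$ and a fixed power of $\ln d$. It never hides a dependence on $n$.

The core of the proof is the case of a sparse graph whose weights do not vary too much.

\begin{lemma}\label{Lem:bounded}
Let $G$ be a weighted graph with $n$ vertices (some may be isolated), $m\le dn/\eta^2$ edges, and all weights in $[1,\exp(\ln^2d)]$. Then there are $y\in[0,d]^E$ and $F\subseteq E$ such that $G^y$ is an $(\eps,\delta)$-approximation of $G$,
\[
|F|\le(1+O(\eta))\frac{dn}{2},\qquad\text{and}\qquad y_e\le d^{-0.01}\ \text{ for }e\notin F.
\]
\end{lemma}

Lemma~\ref{Lem:bounded} is proved in Section~\ref{Sec:duality}. Here we deduce the theorem from it.

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
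It is enough to find an approximation with $(1+O(\eta))dn/2$ edges and errors $(2c+O(\eta))/\sqrt d$ and $O(\eta)/\sqrt d$, since $d$ and $\eta$ can then be adjusted. By Theorem~\ref{Thm:BSS}, applied with error $2\eta/\sqrt d$, we may assume that $G$ has $m\le dn/\eta^2$ edges.

\medskip\noindent{\bf Step 1. Separating the weights.}
Classify the edges by the residue of $\lfloor\log_{d^7}w_e\rfloor$ modulo $\eta^{-3}$. Some class has at most $\eta^3m\le\eta dn$ edges, and we keep these unchanged. The other edges split into groups $E_i$, $i\in\mathbb Z$, with numbers $b_i$ such that
\[
d^{-7/\eta^3}b_i\le w_e\le b_i\ \text{ for }e\in E_i,\qquad w_e\ge d^{7(j-i)}b_i\ \text{ for }e\in E_j,\ j>i.
\]
Let $T$ be a maximum weight spanning forest of $(V,\bigcup_iE_i)$. Put $T_i=T\cap E_i$ and $T_{>i}=\bigcup_{j>i}T_j$. The ends of each edge of $E_i$ are connected in $T_i\cup T_{>i}$.

\medskip\noindent{\bf Step 2. Contracting heavy edges.}
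Fix $i$ and root every tree of $(V,T_{>i})$. Going from the leaves upwards, delete the edge between $v$ and its parent if at least $d^2$ ends of edges of $E_i$ lie at $v$ and at the descendants still attached to $v$. At most $2|E_i|/d^2$ edges are deleted. Let $\pi_i(v)$ be the top vertex of the remaining tree that contains $v$. For $e=uv\in E_i$ put $e^*=\pi_i(u)\pi_i(v)$. These pairs, with loops discarded, form a multigraph $G_i^*$ on $V$.

The rank of $G_i^*$, that is, the size of its spanning forest, is at most $|T_i|+2|E_i|/d^2$. So the ranks of all $G_i^*$ sum to at most $n+2m/d^2$.

For a weight function $\tilde w$ on $\bigcup_iE_i$, let $C(\tilde w,S)$ be the total weight of the edges $e$ that are cut by $S$. Let $C^*(\tilde w,S)$ be the total weight of the edges $e$ for which $e^*$ is cut by $S$. If exactly one of $e$ and $e^*$ is cut, then $S$ cuts an edge on the path from some end $v$ of $e$ to $\pi_i(v)$. Each edge of $T_{>i}$ lies on fewer than $d^2$ such paths. Hence, if $0\le\tilde w_e\le d^3b_i$ for all $i$ and $e\in E_i$, then
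\begin{equation}\label{Eq:move}
|C(\tilde w,S)-C^*(\tilde w,S)|\le\sum_id^5b_i\,|T_{>i}\cap\partial S|\le2d^{-2}e_G(S,\bar S).
\end{equation}

\medskip\noindent{\bf Step 3. Applying Lemma~\ref{Lem:bounded}.}
Split each class of parallel edges of $G_i^*$ into bundles of exactly $d^2$ edges and at most one smaller bundle. Move the whole weight of each bundle to one of its edges, and give the loops weight zero. The new weights $w'$ satisfy $w'_e\le d^2b_i$ on $E_i$, and $C^*(w',S)=C^*(w,S)$ for all $S$.

Set aside the representatives of the full bundles. There are at most $m/d^2$ of them. The other representatives form a simple graph for each $i$. Set aside also all components of these graphs that have at most $\eta d$ vertices. By the bound on the ranks, they contain at most $\eta dn$ edges in total. By the same bound, the disjoint union $G^*$ of the remaining components, over all $i$, has at most $(1+\eta)n$ vertices.

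After rescaling each component, the weights of $G^*$ lie in $[1,d^{2+7/\eta^3}]$. Add isolated vertices if $G^*$ has fewer than $n$ vertices, and apply Lemma~\ref{Lem:bounded} to obtain $y$ and $F$. Put $y_e=1$ on all other edges. An approximation of a disjoint union approximates every component, so
\[
|C^*(yw',S)-C^*(w,S)|\le\eps\,C^*(w,S)\qquad\text{for all }S\subseteq V,
\]
with $\delta$ in place of $\eps$ when $|S|=1$. By \eqref{Eq:move} for $w$ and $yw'$, the weights $yw'$ on the original edges, together with the edges kept in Step 1, give an $(\eps+O(d^{-2}),\delta+O(d^{-2}))$-approximation of $G$.

\medskip\noindent{\bf Step 4. Removing the remainder.}
Consider the part of this approximation formed by the edges $e$ for which $e^*$ belongs to $G^*$ but not to $F$. Its weights are at most $d^{-0.01}w'_e$. By \eqref{Eq:move} for $w$ and $w'$, its cuts are at most $2d^{-0.01}e_G(S,\bar S)$. Replace this part by its $(2/\sqrt{\eta d})$-approximation from Theorem~\ref{Thm:BSS}, which has at most $\eta dn$ edges. Both errors grow by $\tO(d^{-0.51})$, and the final graph has at most $|F|+O(\eta dn)$ edges.
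\end{proof}

\section{From additive to relative errors -- proof of Lemma~\ref{Lem:bounded}}\label{Sec:duality}

From now until the end of Section~\ref{Sec:fluct}, $G$ is as in Lemma~\ref{Lem:bounded}. A \emph{cut vector} is a vector $\rho=\sum_{S\subseteq V}\lambda_S\one_{\partial S}\in\R^E$ with all $\lambda_S\ge0$. A \emph{degree vector} is a vector $\alpha\in\R^E$ of the form $\alpha_{uv}=\alpha_u+\alpha_v$ with all $\alpha_v\ge0$. For $\tau\in\R^E$ we write $w(\tau)=\sum_ew_e\tau_e$.

The graph $G^y$ is an $(\eps,\delta)$-approximation of $G$ exactly when
\[
\Big|\sum_e(y_e-1)\,w_e(\rho_e+\alpha_e)\Big|\le\eps w(\rho)+\delta w(\alpha)
\]
for all such $\rho$ and $\alpha$. A random subgraph will satisfy a weaker inequality, with an additive error and with the linear function $s\mapsto w_es$ flattened for large $s$.

\begin{lemma}\label{Lem:trial}
There are $y\in[0,d]^E$, a set $F\subseteq E$, and nondecreasing differentiable functions $\psi_e:[0,\infty)\to\R$ with the following properties.
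\begin{enumerate}
\item[(i)] $|F|\le(1+O(\eta))dn/2$, and $y_e\le2d^{-1/4}$ for $e\notin F$.
\item[(ii)] $w_e(1-d^{-0.54}w_es)\le\psi_e'(s)\le w_e$ for all $s\ge0$.
\item[(iii)] For every cut vector $\rho$ and every degree vector $\alpha$,
\[
\Big|\sum_e(y_e-1)\,\psi_e(\rho_e+\alpha_e)\Big|\le\eps w(\rho)+\delta w(\alpha)+nd^{0.95}.
\]
\end{enumerate}
\end{lemma}

Lemma~\ref{Lem:trial} is proved in Section~\ref{Sec:sample}.

\begin{proof}[Proof of Lemma~\ref{Lem:bounded}]
Take $y$, $F$, and $\psi_e$ from Lemma~\ref{Lem:trial}. Let $L$ be the minimum of $\sum_{e\notin F}z_e$ over those $z\in[0,d]^E$ for which $G^z$ is an $(\eps,\delta)$-approximation of $G$. The all-ones vector is one of them. We will show that
\begin{equation}\label{Eq:L}
L=\tO(nd^{0.96}).
\end{equation}
The lemma then holds for a minimizer $z$, after adding to $F$ the $\tO(nd^{0.97})$ edges $e\notin F$ with $z_e>d^{-0.01}$.

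For cut vectors $\rho^\pm$ and degree vectors $\alpha^\pm$ put
\[
\tau^\pm=\rho^\pm+\alpha^\pm,\qquad f_e=w_e(\tau_e^+-\tau_e^-),\qquad\Pi=\eps w(\rho^++\rho^-)+\delta w(\alpha^++\alpha^-).
\]
By linear programming duality, with multipliers for the cut and degree constraints only,
\[
L=\sup_{\rho^\pm,\alpha^\pm}\Big(\sum_e\Phi_e(f_e)-\Pi\Big),\quad\text{where}\quad\Phi_e(t)=\min_{0\le z\le d}\big(z\one_{e\notin F}+(1-z)t\big).
\]
Each $\Phi_e$ is concave and $\Phi_e(0)=0$. Choosing $z=1$ shows that $\Phi_e\le1$. So we need only consider multipliers with $\Pi\le m$. As $\delta\le\eps$, these satisfy
\[
w(\tau^++\tau^-)\le m/\delta=\tO(nd^{1.5}).
\]

Let $\tilde f_e=\psi_e(\tau_e^+)-\psi_e(\tau_e^-)$. By (ii) and the mean value theorem, $\tilde f_e=\theta_ef_e$ with
\[
0\le\theta_e\le1\qquad\text{and}\qquad1-\theta_e\le d^{-0.54}w_e(\tau_e^++\tau_e^-).
\]
The three properties of $\Phi_e$ give $\Phi_e(\tilde f_e)\ge\theta_e\Phi_e(f_e)\ge\Phi_e(f_e)-(1-\theta_e)$. Summing over $e$, and then choosing $z=y_e$ in $\Phi_e(\tilde f_e)$, we get
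\[
\sum_e\Phi_e(f_e)\le\sum_{e\notin F}y_e+\sum_e(1-y_e)\tilde f_e+\tO(nd^{0.96}).
\]
The first sum on the right is $\tO(nd^{3/4})$ by (i). The second is at most $\Pi+2nd^{0.95}$ by (iii), applied to $\tau^+$ and to $\tau^-$. This proves \eqref{Eq:L}.
\end{proof}

\section{The random subgraph -- proof of Lemma~\ref{Lem:trial}}\label{Sec:sample}

Put
\[
p_0=\eta^3,\qquad R=\eta^{-8},\qquad\Lambda=R^{1/\eta^3},\qquad k=\lceil\eta d\rceil,\qquad K=\eta^4\Lambda\sqrt d.
\]

\medskip\noindent{\bf Levels and sites.}
The conclusion of Lemma~\ref{Lem:trial} is unaffected by multiplying all weights by a constant, as one may rescale the argument of $\psi_e$. Multiply them by $R^j$, where $0\le j<\eta^{-3}$ is chosen so that at most $\eta^3m$ edges have weight in $\bigcup_i[\Lambda^{i+1}/R,\Lambda^{i+1})$. Let $E_0$ consist of these edges and of the $k$ heaviest edges at each vertex (all of its edges, if it has fewer). Then $|E_0|\le3\eta dn$. The edges of $E_0$ will be kept, and those of $E'=E\setminus E_0$ will be sampled.

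The \emph{level} of an edge is $i(e)=\lfloor\log_\Lambda w_e\rfloor$. Put $\omega_e=w_e/\Lambda^{i(e)}$, so that $1\le\omega_e<\Lambda/R$ for $e\in E'$. All levels lie in a set $I$ of size $\tO(1)$. The elements of $U=V\times I$ are called \emph{sites}, and $|U|=\tO(n)$. We regard each $e=uv\in E'$ as an edge $ab$ between the sites $a=(u,i(e))$ and $b=(v,i(e))$. A site is \emph{active} if it meets such an edge.

Let $U_1$ contain the highest active site of each vertex that has one, so $|U_1|\le n$. Let $U_2$ be the set of the other active sites. If $a=(v,i)\in U_2$, then $v$ meets an edge of $E'$ of level above $i$. Hence the $k$ heaviest edges at $v$ all have weight at least $\Lambda^{i+1}$. We put
\[
\Gamma(a)=\{(u,i):uv\text{ is one of the $k$ heaviest edges at }v\}.
\]
These heavy edges will pay for the fluctuations at $a$, so that the $dn/2$ available edges can be spent on $U_1$.

\medskip\noindent{\bf Sampling probabilities.}
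Given $\beta_a>0$ for $a\in U_1$, and $\beta_a=0$ otherwise, define for $e=ab\in E'$ and for each site $a$
\[
q_e=p_0+\frac{\sqrt d}{2}\,\omega_e(\beta_a+\beta_b),\qquad\nu_e=\frac{\omega_e^2}{q_e},\qquad W_a=\sum_{e\in E':\,e\ni a}\nu_e.
\]
Choose $\beta$ to minimize
\[
\sum_{e\in E'}\omega_e\ln q_e+\frac{\sqrt d}{2}\sum_{a\in U_1}\frac1{\beta_a}.
\]
A minimizer exists, because every term is bounded below and the sum tends to infinity when some $\beta_a$ tends to $0$ or to $\infty$. At the minimizer the partial derivatives vanish, which gives $\beta_a=W_a^{-1/2}$ for $a\in U_1$. Consequently
\begin{equation}\label{Eq:budget}
\sum_{e\in E'}(q_e-2p_0)\le\sum_{e\in E'}\frac{(q_e-p_0)^2}{q_e}\le\frac d2\sum_{ab\in E'}\nu_{ab}(\beta_a^2+\beta_b^2)=\frac d2|U_1|\le\frac{dn}2.
\end{equation}
Directly from the definitions, for $e=ab\in E'$,
\begin{equation}\label{Eq:nu}
\nu_e(\beta_a+\beta_b)\le\frac{2\omega_e}{\sqrt d}\qquad\text{and}\qquad\nu_e\le\frac{\omega_e^2}{p_0}\le\eta^5\Lambda\,\omega_e.
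\end{equation}

Let $s_e$, $e\in E'$, be independent Bernoulli variables with means $p_e=\min\{1,q_e\}$, and put $\xi_e=\omega_e(s_e/p_e-1)$. Then
\begin{equation}\label{Eq:xi}
\E\xi_e=0,\qquad\E\xi_e^2\le\nu_e,\qquad|\xi_e|\le\Lambda/p_0.
\end{equation}

\medskip\noindent{\bf Correcting the degrees.}
For an active site $a$ and for $e=ab\in E'$ let
\[
\bar\xi_a=\frac1{W_a}\sum_{e\ni a}\xi_e,\qquad h_e=\frac{\nu_e}{\omega_e}(\bar\xi_a+\bar\xi_b).
\]
Since $\E\bar\xi_a^2\le1/W_a$ and $\nu_e^2/\omega_e^2\le\nu_e/p_0$, we have
\begin{equation}\label{Eq:h}
\E\sum_{e\in E'}h_e^2\le2|U|/p_0=\tO(n).
\end{equation}
Define two averaging operators on $\R^U$ by
\[
(Px)_a=\frac1{W_a}\sum_{b:\,ab\in E'}\nu_{ab}x_b\quad(a\text{ active}),\qquad(Qx)_a=\frac1k\sum_{b\in\Gamma(a)}x_b\quad(a\in U_2),
\]
with value $0$ at the other sites. For $x\in[-1,1]^U$ let
\begin{equation}\label{Eq:Z}
Z(x)=\sum_{e=ab\in E'}(\xi_e-\omega_eh_e)(1-x_ax_b)=\sum_{e\in E'}\xi_eu_e(x),
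\end{equation}
where
\[
u_{ab}(x)=x_a(Px)_a+x_b(Px)_b-x_ax_b-1.
\]
The second equality in \eqref{Eq:Z} follows by collecting the terms that contain each $\bar\xi_a$. For $x\in\{-1,1\}^U$, the value $Z(x)$ is twice the error that the corrected sample makes on the cut defined by $x$.

We compare $Z$ with a deterministic function. Put
\[
\mu_a=1-|x_a|,\qquad D_{ab}=\frac{(x_a-x_b)^2}2,\qquad\kappa_a=\frac1{W_a}\sum_{b:\,ab\in E'}\nu_{ab}D_{ab},
\]
and
\[
J(x)=\sum_{a\in U_1}\sqrt{W_a}\Big((c+\eta)\kappa_a+\frac{\mu_a^2}\eta\Big)+\sum_{a\in U_2}\Big(K\big(x_a-(Qx)_a\big)^2+\frac{W_a\kappa_a}{2K}\Big).
\]
Both $Z$ and $J$ vanish at the all-ones vector, so the random variable
\[
\Xi=\max_{x\in[-1,1]^U}\big(|Z(x)|-J(x)\big)
\]
is nonnegative.

\begin{lemma}\label{Lem:fluct}
We have $\E\,\Xi=\tO(nd^{3/8})$.
\end{lemma}

This lemma is proved in Section~\ref{Sec:fluct}. To pass from single cuts to cut vectors we use the classical fact that $1-e^{-t\rho}$ is an average over random symmetric differences of cuts; see Section 9.1 of \cite{DL}.

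\begin{proof}[Proof of Lemma~\ref{Lem:trial}]
By \eqref{Eq:budget}, $\E\sum_es_e\le(1+4\eta)dn/2$. Apply Markov's inequality to $\sum_es_e$ with the factor $1+\eta$, and to $\sum_eh_e^2$ and $\Xi$ with the factor $10/\eta$. As $1/(1+\eta)+\eta/5<1$, by \eqref{Eq:h} and Lemma~\ref{Lem:fluct} we can fix an outcome with
\[
\sum_es_e\le(1+O(\eta))\frac{dn}2,\qquad\sum_eh_e^2=\tO(n),\qquad\Xi=\tO(nd^{3/8}).
\]
Let $\vartheta=d^{-1/4}$ and let $\hat h_e$ be the point of $[-\vartheta,\vartheta]$ nearest to $h_e$. Put
\[
y_e=1\ \text{ for }e\in E_0,\qquad y_e=\vartheta+(1-\vartheta)\Big(\frac{s_e}{p_e}-\hat h_e\Big)\ \text{ for }e\in E',
\]
and $F=E_0\cup\{e:s_e=1\}$. Then $y\in[0,d]^E$ and (i) holds.

Let $\MM$ be the set of powers of two in $[d^{0.54},d^{0.55}]$. Its size is of order $\ln d$. Let $M$ be uniform on $\MM$ and put $t_i=\Lambda^i/M$. We write $\E'$ for the expectation over $M$ and over the random signs introduced below. Define
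\[
\psi_e(s)=\E'\big[M\omega_e\big(1-\exp(-t_{i(e)}s)\big)\big].
\]
Then $\psi_e'(s)=w_e\E'\exp(-t_{i(e)}s)$ and $t_{i(e)}\le d^{-0.54}w_e$, which gives (ii). Also $0\le\psi_e\le\Lambda d^{0.55}$.

To prove (iii), fix $\rho=\sum_S\lambda_S\one_{\partial S}$ and $\alpha$. Given $M$, take independent signs $\chi_{S,i}\in\{-1,1\}$ with means $\exp(-t_i\lambda_S)$, and put
\[
x_{(v,i)}=\exp(-t_i\alpha_v)\prod_{S\ni v}\chi_{S,i}.
\]
Let $uv\in E$, $i\in I$, $a=(u,i)$, and $b=(v,i)$. Given $M$, the product $x_ax_b$ has mean $\exp(-t_i(\rho_{uv}+\alpha_{uv}))$. Therefore
\[
\sum_{e\in E'}\Big(\frac{\xi_e}{\omega_e}-h_e\Big)\psi_e(\rho_e+\alpha_e)=\E'[MZ(x)].
\]
On $E'$ we have $y_e-1=(1-\vartheta)(\xi_e/\omega_e-\hat h_e)$ and $|h_e-\hat h_e|\le h_e^2/\vartheta$. Hence
\begin{equation}\label{Eq:almost}
\begin{split}
\Big|\sum_e(y_e-1)\psi_e(\rho_e+\alpha_e)\Big|&\le\E'[MJ(x)]+d^{0.55}\Big(\Xi+\frac\Lambda\vartheta\sum_eh_e^2\Big)\\
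&\le\E'[MJ(x)]+nd^{0.95}.
\end{split}
\end{equation}

It remains to bound $\E'[MJ(x)]$. We use $\sqrt{W_a}=\beta_aW_a$ on $U_1$, both inequalities in \eqref{Eq:nu}, and $(x_a-(Qx)_a)^2\le\frac2k\sum_{b\in\Gamma(a)}D_{ab}$. They give
\begin{equation}\label{Eq:J}
\begin{split}
\sqrt d\,J(x)\le{}&(2c+3\eta)\sum_{ab\in E'}\omega_{ab}D_{ab}+\frac2\eta\sum_{ab\in E'}\omega_{ab}(\mu_a^2+\mu_b^2)\\
&+2\eta^3\Lambda\sum_{a\in U_2}\sum_{b\in\Gamma(a)}D_{ab}.
\end{split}
\end{equation}
Since $\mu_{(v,i)}\le\min\{1,t_i\alpha_v\}$, for $\alpha_v>0$ we have
\[
M\mu_{(v,i)}^2\le\Lambda^i\alpha_v\min\{t_i\alpha_v,(t_i\alpha_v)^{-1}\}.
\]
The last minimum sums to at most $4$ over $M\in\MM$. So, for $a=(u,i)$ and $b=(v,i)$ as above,
\[
\E'[M(\mu_a^2+\mu_b^2)]\le\frac{4\Lambda^i\alpha_{uv}}{|\MM|}.
\]
Given $M$, the mean of $D_{ab}$ is $\frac12(\mu_a-\mu_b)^2+|x_ax_b|(1-\exp(-t_i\rho_{uv}))$. Thus
\[
\E'[MD_{ab}]\le\Lambda^i\Big(\rho_{uv}+\frac{2\alpha_{uv}}{|\MM|}\Big).
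\]

We insert these bounds into \eqref{Eq:J}. In the first two sums $\omega_e\Lambda^{i(e)}=w_e$. In the last sum an edge $uv$ of $G$ occurs at most twice at each level $i$, and only when $\Lambda^{i+1}\le w_{uv}$. So the factors $\Lambda^i$ attached to it add up to at most $4w_{uv}/\Lambda$. Altogether
\[
\E'[MJ(x)]\le\frac{2c+3\eta+8\eta^3}{\sqrt d}\,w(\rho)+O\Big(\frac1{\eta\sqrt d\ln d}\Big)w(\alpha)\le\eps w(\rho)+\delta w(\alpha).
\]
Together with \eqref{Eq:almost} this gives (iii).
\end{proof}

\section{Fluctuations of the cuts -- proof of Lemma~\ref{Lem:fluct}}\label{Sec:fluct}

We use three standard facts. They are the Sudakov--Fernique inequality (Theorem 2.2.3 of \cite{AT}), Sudakov's minoration (Theorem 3.18 of \cite{LT}), and a consequence of Gaussian concentration (Theorem 5.5 and Section 2.5 of \cite{BLM}).

\begin{lemma}\label{Lem:Gauss}
Let $g$ be a standard Gaussian vector in $\R^N$.
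\begin{enumerate}
\item[(a)] Let $(X_j)$ and $(Y_j)$ be centered Gaussian vectors with $\E(X_i-X_j)^2\le\E(Y_i-Y_j)^2$ for all $i,j$. Then $\E\max_j(X_j+a_j)\le\E\max_j(Y_j+a_j)$ for all real numbers $a_j$.
\item[(b)] For $r>0$, a bounded set $T\subseteq\R^N$ with $\E\sup_{z\in T}g^\top z\le\ell$ can be split into $\exp(O(\ell^2/r^2))$ sets of diameter at most $r$.
\item[(c)] If $f_1,\dots,f_s$ are $\ell$-Lipschitz, then $\E\max_jf_j(g)\le\max_j\E f_j(g)+\ell\sqrt{2\ln s}$.
\end{enumerate}
\end{lemma}

The constant $c=\sqrt{2/\pi}$ enters through the following one-dimensional inequality, proved in the Appendix.

\begin{lemma}\label{Lem:spin}
Let $g$ be a standard Gaussian variable. For all $\varphi\in\R$ and $\sigma\ge0$,
\[
\E\max_{|x|\le1}\Big(\sigma gx-(c+\eta)\frac{(x-\varphi)^2+\sigma^2}2-\frac{(1-|x|)^2}\eta\Big)\le0.
\]
\end{lemma}

Step 1 below is Lindeberg's method for maxima (see \cite{Cha}), and Gaussian approximation of cuts goes back to \cite{DMS}. Steps 3 and 4 extend the well-known comparison of the Sherrington--Kirkpatrick model with a random linear function, which gives $P_*\le\sqrt{2/\pi}$.

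\begin{proof}[Proof of Lemma~\ref{Lem:fluct}]
We have $\Xi\le\max(Z-J)+\max(-Z-J)$, as both maxima are nonnegative. We will use only the independence of the $\xi_e$ and \eqref{Eq:xi}, which hold for $-\xi_e$ too. So it suffices to bound $\E\max(Z-J)$. Note that
\[
|u_e(x)|\le4,\qquad\nu_e=\tO(1),\qquad\sum_aW_a=\tO(nd),
\]
and that $K/\sqrt d$ is a constant depending only on $\eta$.

\medskip\noindent{\bf Step 1. Passing to Gaussian variables.}
Moving each coordinate of $x$ by at most $1/d$ changes $Z$ and $J$ by $\tO(n)$. We may therefore restrict $x$ to the set $\XX$ of those points of $[-1,1]^U$ whose coordinates are multiples of $1/d$. It satisfies $\ln|\XX|=\tO(n)$.

For $t>0$ consider
\[
\frac1t\ln\sum_{x\in\XX}\exp\big(t(Z(x)-J(x))\big).
\]
This differs from the maximum by at most $t^{-1}\ln|\XX|$, and its third derivative in each $\xi_e$ is $O(t^2)$. Replace the $\xi_e$, one at a time, by independent centered Gaussian variables with the same variances. By Taylor's formula the expectation changes by $\tO(mt^2)$ in total. For $t=d^{-1/3}$ both errors are $\tO(nd^{1/3})$.

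By Jensen's inequality, raising the variances to $\nu_e$ can only increase the expected maximum. So from now on
\[
Z(x)=\sum_{e\in E'}\sqrt{\nu_e}\,g_eu_e(x),
\]
where the $g_e$ are independent standard Gaussian variables.

\medskip\noindent{\bf Step 2. Fixing the local averages.}
Let $\langle z,z'\rangle=\sum_aW_az_az'_a$ and $\|z\|^2=\langle z,z\rangle$. The operator $P$ is symmetric for this form, satisfies $\|Pz\|\le\|z\|$, and maps $[-1,1]^U$ into itself. Products and squares of vectors are taken coordinatewise, and $\|\cdot\|_2$ is the Euclidean norm. Put $r=d^{1/4}\sqrt n$.

We claim that $\XX$ splits into $\exp(\tO(n/\sqrt d))$ classes such that, for any $x,x'$ in one class, each of the four numbers
\begin{equation}\label{Eq:class}
\begin{gathered}
\|P(x-x')\|,\qquad\|P(x^2-x'^2)\|,\\
\|P(x\cdot Px-x'\cdot Px')\|,\qquad\sqrt d\,\|Q(x-x')\|_2
\end{gathered}
\end{equation}
is at most $r$. Indeed, the matrices $\mathrm{diag}(\sqrt{W_a})P$ and $\sqrt d\,Q$ have squared Frobenius norms at most $|U|\max_e\nu_e$ and $|U|d/k$, respectively. Both are $\tO(n)$. If $B$ is either matrix, then
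\[
\E\sup_{z\in[-1,1]^U}g^\top Bz=\E\|B^\top g\|_1\le\sqrt{|U|}\,\|B\|_{\mathrm F}=\tO(n).
\]
By Lemma~\ref{Lem:Gauss}(b), the image of the cube under $B$ splits into $\exp(\tO(n/\sqrt d))$ sets of diameter at most $r$. We apply this to $x$, $x^2$, and $x\cdot Px$ for the first matrix and to $x$ for the second. The common refinement proves the claim.

The maximum of $Z-J$ over a class is a $\tO(\sqrt{nd})$-Lipschitz function of $(g_e)$. By Lemma~\ref{Lem:Gauss}(c), maximizing over the classes costs only $\tO(nd^{1/4})$. It is therefore enough to treat one class $\mathcal C$.

\medskip\noindent{\bf Step 3. Comparing with a linear function.}
Fix $x^\circ\in\mathcal C$ and put
\[
\varphi=Px^\circ,\qquad\sigma^2=P\big((x^\circ)^2\big)-\varphi^2\ge0,\qquad\zeta=Qx^\circ.
\]
We repeatedly use the following case of the Cauchy--Schwarz inequality:
\begin{equation}\label{Eq:CS}
\text{if }\max_a|z_a|=O(1)\text{ and }\|z'\|=O(r),\text{ then }|\langle z,z'\rangle|=\tO(nd^{3/4}).
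\end{equation}

Let $x,x'\in\mathcal C$, $\Delta=x-x'$, and $\bar x=(x+x')/2$. Replacing $Px$ by $\varphi$ in the definition of $u_e(x)$ changes it by numbers $v_e$ with $\sum_e\nu_ev_e^2\le2r^2$. The same holds for $x'$. Since $x_ax_b-x'_ax'_b=\Delta_a\bar x_b+\Delta_b\bar x_a$, it follows that
\[
\E\big(Z(x)-Z(x')\big)^2\le\sum_{ab\in E'}\nu_{ab}\big(\Delta_a(\bar x_b-\varphi_a)+\Delta_b(\bar x_a-\varphi_b)\big)^2+\tO(nd^{3/4}).
\]

Expand the square. As $\bar x^2\le(x^2+x'^2)/2$, the two square terms contribute at most
\[
\Big\langle\Delta^2,\ P\Big(\frac{x^2+x'^2}2\Big)-2\varphi\,P\bar x+\varphi^2\Big\rangle=\langle\Delta^2,\sigma^2\rangle+\tO(nd^{3/4}),
\]
by \eqref{Eq:class} and \eqref{Eq:CS}. The mixed term contributes
\[
\langle\Delta\bar x,P(\Delta\bar x)\rangle-2\langle\Delta\bar x\varphi,P\Delta\rangle+\langle\Delta\varphi,P(\Delta\varphi)\rangle.
\]
Here $\Delta\bar x=(x^2-x'^2)/2$, so $\|P(\Delta\bar x)\|\le r$. Also $\|P\Delta\|\le r$, and
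\[
\|P(\Delta\varphi)\|\le\|P(x\cdot Px-x'\cdot Px')\|+\|Px-\varphi\|+\|Px'-\varphi\|\le3r.
\]
By \eqref{Eq:CS} the mixed term is $\tO(nd^{3/4})$. Thus there is $\gamma=\tO(nd^{3/4})$ such that
\[
\E\big(Z(x)-Z(x')\big)^2\le\sum_aW_a\sigma_a^2(x_a-x'_a)^2+\gamma\qquad\text{for all }x,x'\in\mathcal C.
\]

We compare $Z$ with $Y(x)=\sum_a\sqrt{W_a}\,\sigma_ag_ax_a+\sqrt\gamma\,g_x$, where all $g_a$ and $g_x$ are independent standard Gaussian variables. By Lemma~\ref{Lem:Gauss}(a) and (c),
\begin{equation}\label{Eq:SF}
\E\max_{\mathcal C}(Z-J)\le\E\max_{x\in\mathcal C}\Big(\sum_a\sqrt{W_a}\,\sigma_ag_ax_a-J(x)\Big)+\sqrt{2\gamma\ln|\XX|}.
\end{equation}
The last term is $\tO(nd^{3/8})$.

\medskip\noindent{\bf Step 4. Maximizing site by site.}
On the active sites $\kappa=\frac12(x^2-2x\cdot Px+P(x^2))$. Put $\kappa_a^\circ=\frac12((x_a-\varphi_a)^2+\sigma_a^2)$. For $x\in\mathcal C$ we have $\|\kappa-\kappa^\circ\|\le2r$ and $\|Qx-\zeta\|_2\le r/\sqrt d$. So replacing $\kappa$ by $\kappa^\circ$ and $Qx$ by $\zeta$ changes $J(x)$ by
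\[
O\bigg(r\sqrt n+\frac{Kr\sqrt{|U|}}{\sqrt d}+\frac rK\Big(\sum_aW_a\Big)^{1/2}\bigg)=\tO(nd^{1/4}).
\]

After this replacement, the function maximized on the right of \eqref{Eq:SF} is a sum of functions of single coordinates. We maximize each of them over $[-1,1]$. A site $a\in U_1$ contributes at most $0$ in expectation, by Lemma~\ref{Lem:spin}. For $a\in U_2$ we complete the square and use $\kappa_a^\circ\ge\sigma_a^2/2$ to get
\[
\sqrt{W_a}\,\sigma_ag_ax_a-K(x_a-\zeta_a)^2-\frac{W_a\kappa_a^\circ}{2K}\le\sqrt{W_a}\,\sigma_ag_a\zeta_a+\frac{W_a\sigma_a^2(g_a^2-1)}{4K}.
\]
The right side has mean zero. Inactive sites contribute nothing. Adding the errors from all four steps, we obtain $\E\max(Z-J)=\tO(nd^{3/8})$.
\end{proof}

\section{Lower bound on the error -- proof of Theorem~\ref{Thm:Lower}}\label{Sec:lower}

We combine the test vectors of Srivastava and Trevisan \cite{ST18} with the hyperplane rounding of Goemans and Williamson \cite{GW}. For unweighted regular graphs such an argument appears in Lyons \cite{Lyons}.

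\begin{proof}[Proof of Theorem~\ref{Thm:Lower}]
Give each edge of $G$ weight $1/D$. Let $H$ be an $\eps$-approximation with at most $dn/2$ edges, and denote its weights by $w$. We may assume that $\eps\le2/\sqrt d$. All degrees of $H$ lie in $[1-\eps,1+\eps]$. For an edge $uv$ of $H$, the cut around $\{u,v\}$ gives $2(1+\eps)-2w_{uv}\ge(1-\eps)(2-2/D)$. Hence $w_{uv}=O(d^{-1/2})$.

Let $k=\lceil d^{1/4}\rceil$ and $s\in\{-1,1\}$. For $v\in V$ define $f_v\in\R^V$ as follows. If $z$ is at distance $j\le k$ from $v$ in $H$, then $f_v(z)$ is $s^j$ times the square root of the product of the weights on the unique shortest path from $v$ to $z$. Otherwise $f_v(z)=0$.

For $j\le k$, the products of weights over all paths of length $j$ from $v$ sum to $(1+O(d^{-1/2}))^j=1+o_d(1)$. This remains true if one first edge is forbidden. By the girth assumption,
\[
\|f_v\|_2^2=(1+o_d(1))k\qquad\text{and}\qquad f_u^\top f_v=(2+o_d(1))\,sk\sqrt{w_{uv}}\quad\text{for }uv\in E(H).
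\]

Let $S=\{v:g^\top f_v>0\}$ for a standard Gaussian vector $g$. Two vertices are separated by $S$ with probability equal to the angle between their vectors divided by $\pi$. For $uv\in E(H)$ this is $1/2-s(2/\pi+o_d(1))\sqrt{w_{uv}}$. Therefore
\[
\E\,e_H(S,\bar S)=\frac{e(H)}2(1-sa),\qquad\text{where}\quad a=\Big(\frac4\pi+o_d(1)\Big)\frac{\sum_ew_e^{3/2}}{e(H)}
\]
does not depend on $s$, and $a=o_d(1)$. As $e(H)=(1+o_d(1))n/2$ and $H$ has at most $dn/2$ edges, Jensen's inequality gives $a\ge(4/\pi-o_d(1))/\sqrt d$.

If $uv$ is an edge of $G$ but not of $H$, then $f_u$ and $f_v$ have disjoint supports, again by the girth assumption. Such an edge is cut with probability $1/2$. At most a fraction $d/D\le1/d$ of the edges of $G$ belong to $H$, so $\E\,e_G(S,\bar S)=(1+O(1/d))e(G)/2$ for both values of $s$. Taking expectations in Definition~\ref{Def:approx} for $s=-1$ and for $s=1$, we obtain
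\[
\frac{1+a}{1-a}\le\big(1+O(1/d)\big)\frac{1+\eps}{1-\eps}.
\]
Thus $\eps\ge a-O(1/d)$, as required.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{Lem:spin}}

We first show that
\begin{equation}\label{Eq:abs}
\E|\sigma g+c\varphi|\le c\sqrt{\sigma^2+\varphi^2}.
\end{equation}
This is clear for $\sigma=0$. Otherwise put $t=c\varphi/\sigma$ and $X=\operatorname{sign}(g+t)$. Then $\E[gX]=c\,e^{-t^2/2}$. If $g'$ is an independent copy of $g$, then
\[
(\E X)^2=\mathbb P\big(|g|\le|t|,\ |g'|\le|t|\big)\le\mathbb P\big(g^2+g'^2\le2t^2\big)=1-e^{-t^2}.
\]
Since $\E|\sigma g+c\varphi|=c(\sigma e^{-t^2/2}+\varphi\,\E X)$, the Cauchy--Schwarz inequality gives \eqref{Eq:abs}.

\begin{proof}[Proof of Lemma~\ref{Lem:spin}]
For $|x|\le1$ let $x^*\in\{-1,1\}$ be nearest to $x$, and let $\mu=|x-x^*|=1-|x|$. Then
\[
\sigma gx\le\sigma gx^*+\frac{\eta\sigma^2g^2}2+\frac{\mu^2}{2\eta}.
\]
Moreover $(x^*-\varphi)^2\le(1+\eta)(x-\varphi)^2+(1+1/\eta)\mu^2$. As $c(1+\eta)\le\min\{1,c+\eta\}$, this gives
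\[
(c+\eta)\frac{(x-\varphi)^2}2\ge c\,\frac{(x^*-\varphi)^2}2-\frac{\mu^2}{2\eta}.
\]
Hence the maximum in the lemma is at most
\begin{align*}
&\max_{x^*=\pm1}\Big(\sigma gx^*-c\,\frac{(x^*-\varphi)^2+\sigma^2}2\Big)+\frac{\eta\sigma^2(g^2-1)}2\\
&\qquad=|\sigma g+c\varphi|-c\,\frac{1+\varphi^2+\sigma^2}2+\frac{\eta\sigma^2(g^2-1)}2.
\end{align*}
Its expectation is at most $0$, by \eqref{Eq:abs} and the inequality $\sqrt s\le(1+s)/2$.
\end{proof}

\end{document}
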